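# Polynomial and exponential convergence of decomposition methods for network equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many iterations decomposition methods need to approximate the equilibrium path flows of a network. Arc costs are separable, Lipschitz and uniformly increasing, as BPR costs are. The answer depends on the pattern of the origin/destination (OD) matrix. Suppose that two lines (rows or columns) of the matrix contain all the demand. Then cyclic projected gradient decomposition with column generation, with redundant paths discarded, needs a number of iterations polynomial in the network size, the cost constants and the inverse accuracy. For strongly increasing costs, the dependence on the accuracy is logarithmic. For every other pattern no such bound exists. We construct planar networks with $m$ arcs, three OD pairs and BPR costs, together with a starting point. From this point, every descent method that leaves at least one OD pair unchanged at each iteration misroutes a fixed fraction of the demand for $2^{\Omega(\sqrt m)}$ iterations. Without planarity the bound is $2^{\Omega(m)}$.

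**Keywords:** network equilibrium, decomposition method, column generation, error bound, iteration complexity.

## 1 Introduction

Network equilibrium models predict how travellers, or data packets, spread over a congested network when each takes a cheapest route. Many applications need to know whose trips use a link, and not only its total flow. This is a main reason for solving the model in the space of path flows.

The network is a directed graph with $\nu$ nodes, none isolated, and $m$ arcs, possibly parallel. There are $P$ OD pairs, with demands $d_p>0$ and total demand $D$. The vector $x_{(p)}$ holds the flows on the simple paths of pair $p$, and $H_p$ is the corresponding arc-path incidence matrix. The arc flow is $y=Hx=\sum_pH_px_{(p)}$. Arc $a$ has a continuous, nonnegative and nondecreasing cost $s_a(y_a)$. The Wardrop equilibria are the solutions of

$$\min\ f(x)=F(Hx),\qquad x\in\mathcal F=\mathcal F_1\times\dots\times\mathcal F_P, \tag{1}$$

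where

$$F(y)=\sum_a\int_0^{y_a}s_a(t)\,dt,\qquad \mathcal F_p=\Big\{x_{(p)}\ge0:\ \sum_ix_{(p),i}=d_p\Big\}.$$

The partial derivatives of $f$ are the path costs.

We use two measures of error. The first is $e(x)=f(x)-f^\star$, where $f^\star$ is the optimal value. For the second, given $x,x'\in\mathcal F$, put

$$\rho(x,x')=\sum_i(x_i-x_i')_+=\tfrac12\|x-x'\|_1,\qquad \rho(x)=\min\{\rho(x,x^\star):x^\star\text{ solves (1)}\}.$$

Thus $\rho(x)$ is the least amount of flow that must be rerouted to reach some equilibrium.

The usual high-accuracy methods for (1) update one OD pair or one origin at a time [2, 7, 9, 14]. Cassioli, Di Lorenzo and Sciandrone [5] showed that one projected gradient step per block is enough for all limit points to be equilibria, even when the step involves only the used paths and one shortest path. Their methods reached high accuracy quickly in experiments, but they gave no rate.

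Known rates for related methods are of two kinds. Sublinear bounds [3, 19] control $e(x)$, but do not by themselves control $\rho(x)$. Linear rates [4, 16, 17] contain a Hoffman-type constant [12], whose growth with the network is not determined. For one OD pair in an acyclic network, variants of the Frank-Wolfe method have linear rates with polynomial constants [10, 11]. We know of no earlier polynomial linear rate for decomposition with two origins, and of no exponential lower bound for decomposition methods on (1) with polynomially bounded data.

Let $\tau$ be the least number of lines of the OD matrix that contain all its positive entries. By König's theorem, $\tau$ is also the largest number of OD pairs with distinct origins and distinct destinations. For Lipschitz, uniformly increasing costs we prove the following.

- If $\tau\le2$, the unscaled cyclic algorithms of [5], with redundant paths discarded, reach $\rho(x)\le\eta$ in a number of iterations polynomial in $m$, the cost constants and $1/\eta$. For strongly increasing costs, $1/\eta$ is replaced by $\log(1/\eta)$ (Theorems 1 and 2).
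- With three OD pairs, even on a planar network, there are starting points from which every descent method that updates at most two pairs at a time needs $2^{\Omega(\sqrt m)}$ iterations. No choice of order, step size or subproblem accuracy avoids this (Theorem 3). For the algorithms just mentioned, the slowdown persists under small perturbations of the free-flow times and of a suitable starting point (Theorem 4).
- Consequently, a demand pattern admits a polynomial bound for those algorithms if and only if $\tau\le2$ (Theorem 5).

The threshold differs from that of capacitated flows, where two commodities are already as hard as linear programming [8, 13]. The reason is that equilibrium arc totals are prescribed exactly, so one of two commodities determines the other. The same observation underlies Nash-Williams' theorem on two-commodity flows in Eulerian digraphs [18, Part VII].

The closest precedent for the negative side is the universality of $r\times c\times3$ transportation polytopes, due to De Loera and Onn [6]. Our planar construction borrows the switching components of discrete tomography [1] and the three-directional geometry of honeycombs [15]. The rate analysis follows the error bound method of Luo and Tseng [16], with a comparison point of the kind used in [10].

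Section 2 bounds the iterations of a general decomposition algorithm in terms of one error bound constant. Section 3 estimates this constant when $\tau\le2$. Section 4 gives the lower bounds and the classification, and Section 5 concludes. Appendix A contains the estimates for a single iteration, and Appendix B proves two properties of the networks of Section 4.

## 2 Rate of convergence of decomposition with column generation

We make the following assumption on the costs.

**Assumption 1.** *There are $L,\mu>0$ and $q\ge2$ such that, for every arc $a$ and $0\le t\le t'\le D$,*

$$\mu(t'-t)^{q-1}\le s_a(t')-s_a(t)\le L(t'-t).$$

We call the costs *strongly increasing* if $q=2$. The assumption excludes arcs of constant cost. It holds with $q=\alpha+1$ for the BPR costs

$$s_a(t)=\phi_a\big(1+\beta(t/c_a)^\alpha\big),\qquad \phi_a,c_a,\beta>0,\quad\alpha\ge1. \tag{2}$$

Write $B(y,y')=F(y)-F(y')-\nabla F(y')^T(y-y')$. Under Assumption 1 the equilibrium arc flow $y^\star$ is unique, and

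$$e(x)\ge B(Hx,y^\star)\ge\frac\mu q\|Hx-y^\star\|_\infty^q.$$

Since $q^{1/q}\le2$, we get

$$\|Hx-y^\star\|_1\le2m\,(e(x)/\mu)^{1/q}. \tag{3}$$

The equilibria form the polyhedron $\{x\in\mathcal F:Hx=y^\star\}$. By Hoffman's theorem [12], the distance to a nonempty polyhedron is at most a constant times the violation of its constraints. Hence there is $\theta>0$ with

$$\rho(x)\le\theta\,\|Hx-y^\star\|_1\qquad\forall x\in\mathcal F. \tag{4}$$

We consider the following scheme.

---

**Decomposition Algorithm (DA).** Given $x^0\in\mathcal F$, $\gamma\in(0,1/2)$ and $\delta\in(0,1)$, repeat for $k=0,1,\dots$

1. Choose a set $J_k$ of OD pairs.
2. For $p\in J_k$, let $I_p^k$ consist of the paths of $p$ with positive flow and one shortest path. Let $\hat x_{(p)}$ be the projection of $x^k_{(p)}-\nabla_{(p)}f(x^k)$ onto the set of vectors of $\mathcal F_p$ supported on $I_p^k$. Put $u^k_{(p)}=\hat x_{(p)}-x^k_{(p)}$ for $p\in J_k$, and $u^k_{(p)}=0$ otherwise.
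3. Take one of the following steps.
   - *Inexact step.* Set $x^{k+1}=x^k+\lambda^ku^k$, where $\lambda^k$ is the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ with $f(x^k+\lambda u^k)\le f(x^k)+\gamma\lambda\nabla f(x^k)^Tu^k$.
   - *Exact step.* Let $x^{k+1}$ minimize $f$ over the flows of the pairs in $J_k$, with the other flows fixed.
4. Optionally, *purge* $x^{k+1}_{(p)}$ for $p\in J_k$: redistribute it over at most $m$ of its used paths, without changing $H_px^{k+1}_{(p)}$.

---

With inexact steps, taking $J_k$ to be one pair, the pairs of one origin, or all pairs gives the algorithms IDA-OD, IDA-O and PG of [5], with unit initial step. Exact steps on pairs or origins correspond to their EDA-OD and EDA-O. Step 4 does not appear in [5]. It is possible by Carathéodory's theorem.

**Assumption 2.** *There are positive integers $T$ and $S$ such that:*

(i) *every OD pair belongs to at least one of any $T$ consecutive sets $J_k$;*

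(ii) $\sum_{p\in J_k}|I_p^k|\le S$ *for all $k$.*

A cyclic order gives $T\le P$. We say that the algorithm runs *with purging* if $x^0$ is purged and Step 4 is always executed. In that case (ii) holds with $S=P(m+1)$. Put

$$K=\frac{\max\{1,L\nu S\}}{\gamma\delta},\qquad \Delta_k=f(x^k)-f(x^{k+1}),\qquad\zeta_k=-\nabla f(x^k)^Tu^k,\qquad y^k=Hx^k.$$

The next proposition collects standard estimates, proved in Appendix A.

**Proposition 1.** *Under Assumptions 1 and 2(ii), every iteration satisfies:*

(i) $\|u^k\|^2\le\zeta_k\le K\Delta_k$;

(ii) $\min\{B(y^k,y^{k+1}),B(y^{k+1},y^k)\}\le\Delta_k/\gamma$;

(iii) $\|\nabla f(x^{k+1})-\nabla f(x^k)\|_\infty\le\sqrt{2K\Delta_k}$.

We now compare the progress of $T$ iterations with an arbitrary feasible point, which may use paths that have never been generated.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and put $\Delta=f(x^k)-f(x^{k+T})$. Then, for all $x'\in\mathcal F$,*

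$$f(x^k)-f(x')\le K\Delta+5\rho(x^k,x')\sqrt{KT\Delta}.$$

*Proof.* Put $x=x^k$ and $M_p=\sum_i(x_{(p),i}-x'_{(p),i})_+$, so that $\sum_pM_p=\rho(x,x')$.

Fix $p$, and let $j=j(p)$ be the first index $j\ge k$ with $p\in J_j$. Then $j<k+T$ and $x^j_{(p)}=x_{(p)}$. Write $g=\nabla_{(p)}f(x^j)$ and $u=u^j_{(p)}$.

Define $\tilde x$ by taking the componentwise minimum of $x_{(p)}$ and $x'_{(p)}$, and adding $M_p$ units on the shortest path in $I_p^j$. Then $\tilde x\in\mathcal F_p$ is supported on $I_p^j$, and

$$g^T\tilde x\le g^Tx'_{(p)},\qquad\|\tilde x-x_{(p)}\|_1\le2M_p.$$

The optimality condition of the projection gives $(g+u)^T(\tilde x-x_{(p)}-u)\ge0$. Therefore

$$g^T(x_{(p)}-x'_{(p)})\le g^T(x_{(p)}-\tilde x)\le-g^Tu+u^T(\tilde x-x_{(p)})\le-g^Tu+2M_p\sqrt{K\Delta}.$$

By Proposition 1(iii) and the Cauchy-Schwarz inequality, $\|\nabla_{(p)}f(x)-g\|_\infty\le\sqrt{2KT\Delta}$. Hence

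$$\nabla_{(p)}f(x)^T(x_{(p)}-x'_{(p)})\le-g^Tu+(2+2\sqrt2)M_p\sqrt{KT\Delta}.$$

The term $-g^Tu$ is the contribution of pair $p$ to $\zeta_{j(p)}$, and all such contributions are nonnegative. Their sum over $p$ is thus at most $\sum_{j=k}^{k+T-1}\zeta_j\le K\Delta$. Summing over $p$ and using the convexity of $f$ completes the proof. □

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\theta$ satisfy (4). Given $\eta>0$, put*

$$\varepsilon=\mu\Big(\frac{\eta}{2\theta m}\Big)^q,\qquad\Gamma=K\Big(2+\frac{100\,T\eta^2}{\varepsilon}\Big).$$

*Then $e(x^k)\le\varepsilon$ and $\rho(x^k)\le\eta$ for all*

$$k\ge T\big\lceil\Gamma\ln\max\{1,e(x^0)/\varepsilon\}\big\rceil.$$

*If $q=2$, then $\Gamma=K(2+400\,T\theta^2m^2/\mu)$, and $e(x^{k+T})\le(1-1/\Gamma)\,e(x^k)$ for all $k$.*

*Proof.* Suppose $e(x^k)>0$, and apply Proposition 2 with $x'$ an equilibrium nearest to $x^k$. One of the two terms on the right is at least $e(x^k)/2$, so

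$$f(x^k)-f(x^{k+T})\ge\frac{e(x^k)}{K\big(2+100\,T\rho(x^k)^2/e(x^k)\big)}. \tag{5}$$

By (3) and (4), $\rho(x)\le\eta\,(e(x)/\varepsilon)^{1/q}$. While $e(x^k)\ge\varepsilon$, the denominator in (5) is therefore at most $\Gamma$. Once $e(x^k)\le\varepsilon$, we have $\rho(x^k)\le\eta$. For $q=2$ the number $\Gamma$ does not depend on $\eta$, which gives the last assertion. □

Thus strongly increasing costs give linear convergence on every network. For cyclic orders with purging, $\theta$ is the only constant that may grow faster than a polynomial in $m$, $L$ and $1/\mu$.

## 3 Polynomial bounds for demand on two lines

We use the flow decomposition theorem [18] in two forms.

- A nonnegative arc vector is a nonnegative combination of directed cycles and of simple paths from nodes of positive net outflow to nodes of negative net outflow.
- A circulation is a nonnegative combination of signed incidence vectors of simple cycles whose signs agree with its own.

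**Proposition 3.** *Let $J$ be a set of OD pairs with a common origin or a common destination. Let $x\in\mathcal F$ and $u=\sum_{p\in J}H_px_{(p)}$. Let $z\ge0$ have the same net outflow as $u$ at every node. Then there are $x'_{(p)}\in\mathcal F_p$, $p\in J$, such that*

$$\sum_{p\in J}H_px'_{(p)}\le z,\qquad\sum_{p\in J}\sum_i(x_{(p),i}-x'_{(p),i})_+\le\|(u-z)_+\|_1.$$

*Proof.* Scan the arcs. Whenever the current flow of $J$ on arc $a$ exceeds $z_a$, remove exactly the excess from paths through $a$. The total amount removed is at most $\|(u-z)_+\|_1$, and the remaining arc flow $u'$ satisfies $u'\le z$.

The vector $z-u'\ge0$ has the net outflows of the removed demands. It has at most one source or at most one sink, so the paths in its decomposition carry exactly those demands. Add these paths and discard the cycles. □

**Theorem 2.** *Let Assumption 1 hold and let $\tau\le2$. Then (4) holds with $\theta=\nu+1$.*

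*Consequently, for fixed $q,\gamma,\delta$, Algorithm DA with cyclic order and purging reaches $\rho(x^k)\le\eta$ in a number of iterations polynomial in $m$, $L$, $1/\mu$, $1/\eta$ and $\log(2+e(x^0))$. If $q=2$, then $1/\eta$ can be replaced by $\log(2+1/\eta)$.*

*Proof.* Partition the OD pairs into sets $J$ and $J'$, possibly empty, each with a common origin or a common destination. Let $x\in\mathcal F$, $y=Hx$ and $h=\|(y-y^\star)_+\|_1$. Let $u$ and $u^\star$ be the arc flows of $J$ at $x$ and at some equilibrium. Then $0\le u\le y$ and $0\le u^\star\le y^\star$.

We first find a flow for $J$ that is close to $u$ and fits under $y^\star$. Decompose the circulation $u^\star-u$ as $\sum_C\lambda_CC$, where $\lambda_C\ge0$ and the cycles $C\in\{0,\pm1\}^m$ agree in sign with $u^\star-u$. If $u_a>y^\star_a$, the cycles through $a$ have total weight $u_a-u_a^\star\ge u_a-y_a^\star$. For each such $a$, choose weights $\lambda_{C,a}\in[0,\lambda_C]$ on these cycles with sum $u_a-y^\star_a$. Set all other $\lambda_{C,a}$ to zero, and put

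$$z=u+\sum_C\big(\max_a\lambda_{C,a}\big)\,C.$$

Each $z_a$ lies between $u_a$ and $u_a^\star$. Hence $z\ge0$, and $z_a\le y_a^\star$ whenever $u_a\le y_a^\star$. On the other arcs, $z_a\le y_a^\star$ by the choice of the weights. Since a cycle has at most $\nu$ arcs,

$$\|z-u\|_1\le\nu\|(u-y^\star)_+\|_1\le\nu h.$$

The complement $z'=y^\star-z$ is nonnegative and has the net outflows required by $J'$. Apply Proposition 3 to $(J,z)$ and to $(J',z')$. We obtain $x'\in\mathcal F$ with $Hx'\le y^\star$ and

$$\rho(x,x')\le\|(u-z)_+\|_1+\|(y-y^\star+z-u)_+\|_1\le\|z-u\|_1+h\le(\nu+1)h.$$

Costs are nonnegative, so $f(x')\le F(y^\star)$ and $x'$ is an equilibrium. This proves (4).

The iteration bounds follow from Theorem 1, since $T\le P$, $S=P(m+1)$ and $P\le2\nu\le4m$. □

## 4 Exponential lower bounds with three OD pairs

Fix BPR parameters $\alpha\ge1$ and $\beta>0$, and let $n$ be a sufficiently large integer. We write $\mathrm{poly}(n)$ for a quantity between $1$ and $n^c$, which may change between occurrences. The exponent $c$ depends only on $\alpha,\beta,\gamma,\delta$ and on any polynomial bounds assumed for $S$ and $T$. Indices of OD pairs and of street types are taken modulo 3.

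### 4.1 The networks

**Streets.** Let $w_1=(1,0)$, $w_2=(0,1)$ and $w_3=(-1,-1)$. A *street of type $r$* is a closed segment oriented along $w_r$.

Let $Q(i,j)$ be the parallelogram with *bottom* vertex $(i,j-1)$, *middle* vertices $(i,j)$ and $(i+1,j)$, and *top* vertex $(i+1,j+1)$. For $j=0,\dots,n$ put

$$Q_j=Q(2j,j),\qquad Q'_j=Q(4n+2-2j,j).$$

These parallelograms lie in disjoint vertical strips, and form two staircases rising towards each other. Their sides are the streets of types 2 and 3. The streets of type 1 are:

(a) for $0\le j<n$, the shortest segment containing the top of $Q_j$ and both middle vertices of $Q_{j+1}$, and likewise for $Q'_j$ and $Q'_{j+1}$;

(b) for $j=0$ and for $2\le j\le n$, the segment joining the bottoms of $Q_j$ and $Q'_j$;

(c) the segment from $(0,0)$ to $(4n+3,0)$, which contains the middle vertices of $Q_0,Q_0'$ and the bottoms of $Q_1,Q_1'$;

(d) two unit segments, starting at the tops of $Q_n$ and $Q_n'$.

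There are $11(n+1)$ streets. Streets of the same type are disjoint, and those of type 1 contain no vertices besides the ones listed. The points lying on streets of all three types are exactly the vertices of the parallelograms. We call them *junctions*.

Give weight $W=2^{-j}$ to the top and bottom of $Q_j$, and weight $-2^{-j}$ to its middle vertices. Give the opposite weights to the vertices of $Q'_j$. The sum $W(\sigma)$ of the weights on a street $\sigma$ is zero, except for the two streets (d), where it is $\pm2^{-n}$.

**Graph.** Let $R=4n+5$. Pair $p\in\{1,2,3\}$ has origin $Rw_p$ and destination $-Rw_p$. For each street $\sigma$ and each $p$ different from its type, add two straight *access roads*. One runs from the origin of $p$ to the start of $\sigma$. The other runs from the end of $\sigma$ to the destination of $p$. Together with $\sigma$ they form the *route* $(\sigma,p)$.

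The nodes are the endpoints of all streets and roads, and the common points of non-parallel ones. Each street or road is cut into arcs at the nodes it contains. Overlapping pieces are kept as distinct arcs. The resulting graph is planar and has $O(n^2)$ arcs.

If roads are left uncut and streets are cut only at junctions, the graph has $O(n)$ arcs but need not be planar. Everything below holds for both versions.

**Costs and demands.** Consider the linear functions

$$\pi_1(\xi)=-2\xi_1+\xi_2,\qquad\pi_2(\xi)=\xi_1-2\xi_2,\qquad\pi_3(\xi)=\xi_1+\xi_2.$$

They satisfy $\pi_p(w_p)=-2$, and $\pi_p(w_r)=1$ for $r\ne p$. An arc $a=(v,v')$ has *length*

$$\ell_a=\max_p\pi_p(v'-v)>0.$$

It is *tight for $p$* if $p$ attains this maximum. A street of type $r$ is tight exactly for the two pairs $p\ne r$. An access road of $p$ is tight only for $p$, because $|\pi_p(\xi)-\pi_r(\xi)|<3R$ at all points $\xi$ of the streets.

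Every path of pair $p$ has length at least $4R$, with equality exactly when all its arcs are tight for $p$. We call such a path *tight*. All segments have integer endpoints of size $O(n)$, so each node has rational coordinates with denominator $O(n^2)$. Hence every arc has length at least $1/\mathrm{poly}(n)$, and every non-tight path has length at least $4R+1/\mathrm{poly}(n)$.

Let $b_\sigma$ be the sum of $|W|$ over the junctions of $\sigma$, rounded up to a multiple of $1/n$. Let $\bar x$ send $b_\sigma$ units along each route $(\sigma,p)$, and put $\bar y=H\bar x$. The demands are those carried by $\bar x$. Since $\sum_v|W(v)|\le16$, we have

$$D\le2(3\cdot16+22)=140.$$

We use the costs (2) with

$$c_a=\bar y_a,\qquad|\phi_a-\ell_a|\le\omega\,\ell_a,$$

where $0\le\omega\le1/2$. Then $L$ and $1/\mu$ are at most $\mathrm{poly}(n)$. For $\omega=0$ we have $s_a(\bar y_a)=(1+\beta)\ell_a$, so $\bar x$ is an equilibrium.

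**A rerouting that barely changes the arc flows.** We define arc vectors $V^1,V^2,V^3$. Let $\sigma$ have type $r$. On each arc of the route $(\sigma,r+1)$, let $V^{r+1}$ be the sum of the weights of the junctions of $\sigma$ reached so far, including the tail of the arc. On the route $(\sigma,r+2)$, let $V^{r+2}$ be minus this sum. All other entries are zero.

Each $V^p$ is a circulation. At a junction, the streets of types $p-1$ and $p+1$ contribute opposite amounts. At the destination, the two types contribute $\sum_vW(v)$ with opposite signs. The three vectors cancel on every street, so

$$|V^p|\le H_p\bar x_{(p)},\qquad\|V^1+V^2+V^3\|_\infty=2^{-n}. \tag{6}$$

For $|t|\le1$, the flow $H_p\bar x_{(p)}+tV^p$ is nonnegative. It is acyclic, since $\pi_p$ increases along arcs tight for $p$. Decomposing it into at most $m$ tight paths, for each $p$, defines a point $x[t]\in\mathcal F$.

Let $a_0$ be the first arc of the street of type 1 that starts at the bottom of $Q_0$. Put

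$$\psi(x)=(H_2x_{(2)})_{a_0}-2.$$

Then $\psi(\bar x)=0$, $\psi(x[t])=t$, and $\rho(x,x')\ge|\psi(x)-\psi(x')|$.

### 4.2 Lower bounds

For $x,x'\in\mathcal F$, put $z^p=H_p(x_{(p)}-x'_{(p)})$ and

$$E(x,x')=\|Hx-Hx'\|_1+\sum_p\ \sum_{a\text{ not tight for }p}|z^p_a|.$$

The next proposition says that, when $E$ is small, the flows can move only along $(V^1,V^2,V^3)$, and only if all three pairs move together.

**Proposition 4.** *Let $x,x'\in\mathcal F$, $t=\psi(x)-\psi(x')$ and $E=E(x,x')$. There is an absolute constant $c_0$ such that:*

(i) *if $z^p=0$ for some $p$, then $|t|\le2E$;*

(ii) $|t|\le c_02^nE$, *and* $\|z^p-tV^p\|_\infty\le c_0E$ *for all $p$.*

Call a run of Algorithm DA *admissible* if Assumption 2(ii) holds with $S$ polynomial in $n$, and no exact step involves all three pairs. All five algorithms named in Section 2 are admissible when run with purging.

**Proposition 5.** *There is $\omega_0=1/\mathrm{poly}(n)$ such that the following hold whenever $\omega\le\omega_0$.*

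(i) *For every equilibrium $x^\star$ and every $x\in\mathcal F$,*

$$E(x,x^\star)\le\mathrm{poly}(n)\sqrt{e(x)},\qquad E(x^\star,\bar x)\le\mathrm{poly}(n)\sqrt\omega,$$

*and $x$ has at most $\mathrm{poly}(n)\,e(x)$ units of flow on non-tight paths.*

(ii) *Every admissible run with $e(x^0)\le\omega_0$ satisfies*

$$|\psi(x^{k+1})-\psi(x^k)|\le\mathrm{poly}(n)\big(\sqrt{\Delta_k}+e(x^k)\big).$$

Both propositions are proved in Appendix B. They imply that $\psi$ takes the same value $\psi^\star$ at all equilibria, and that $\psi^\star=0$ if $\omega=0$. In particular, $\rho(x)\ge|\psi(x)-\psi^\star|$.

**Theorem 3.** *Let $\omega=0$ and $x^0=x[1]$. The inequalities*

$$\rho(x^k)\ge\frac12\ge\frac D{280},\qquad e(x^k)\ge\frac{4^{-n}}{\mathrm{poly}(n)}$$

*hold in each of the following cases:*

(i) *$k\le2^n/\mathrm{poly}(n)$, and $\{x^j\}$ is any feasible sequence with $f(x^j)\le f(x^0)$ in which each step leaves the arc flows of at least one OD pair unchanged;*

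(ii) *$k\le4^n/\mathrm{poly}(n)$, and $\{x^j\}$ is an admissible run of Algorithm DA.*

*Proof.* It suffices to show $\psi(x^k)\ge1/2$. This gives $\rho(x^k)\ge1/2$, and Propositions 4(ii) and 5(i) then give $1/2\le2^n\mathrm{poly}(n)\sqrt{e(x^k)}$.

We have $\psi(x^0)=1$. The point $x^0$ uses only tight paths, so by (6)

$$e(x^0)=B(Hx^0,\bar y)\le\tfrac12Lm4^{-n}.$$

In case (i), Propositions 4(i) and 5(i) give

$$|\psi(x^{j+1})-\psi(x^j)|\le2E(x^{j+1},\bar x)+2E(x^j,\bar x)\le\mathrm{poly}(n)\,2^{-n}.$$

In case (ii), we use Proposition 5(ii), the Cauchy-Schwarz inequality and $\sum_j\Delta_j\le e(x^0)$. They give

$$|\psi(x^k)-1|\le\mathrm{poly}(n)\Big(\sqrt{k\,e(x^0)}+k\,e(x^0)\Big).$$

In both cases $\psi(x^k)\ge1/2$ throughout the stated range. □

Case (i) gives $2^{\Omega(\sqrt m)}$ iterations on the planar networks, and $2^{\Omega(m)}$ on the others. It covers every origin-based or OD-based method that does not increase $f$, with or without scaling or purging. It even allows two origins to be optimized jointly and exactly.

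The error is visible on a single link. Pair 2 sends 2 units through $a_0$ at every equilibrium, but at least 2.5 units at all these iterates, although their objective error is exponentially small.

For cyclic orders, case (ii) is tight for the objective error up to a polynomial factor. Indeed, substituting $\rho\le D$ in (5) shows that any error of the form $4^{-n}/\mathrm{poly}(n)$ is reached within $4^n\mathrm{poly}(n)$ iterations.

### 4.3 Perturbed costs and starting points

For the algorithms of Section 2, the slowdown needs neither exact ties in the data nor an exponentially accurate starting point.

**Theorem 4.** *Fix polynomial bounds on $S$ and $T$. There is $\omega=1/\mathrm{poly}(n)$ with the following property. For any free-flow times with $|\phi_a-\ell_a|\le\omega\ell_a$, there is $t\in\{-\frac12,\frac12\}$ such that every admissible run satisfying Assumption 2 and $\|x^0-x[t]\|_1\le\omega$ has*

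$$\rho(x^k)\ge1/4\qquad\text{for all }k\le2^n/\mathrm{poly}(n).$$

*Proof.* None of the polynomials below depends on $\omega$, which we choose last. Fix an equilibrium $x^\star$, and choose $t$ with $|t-\psi^\star|\ge1/2$. The perturbation changes $f$ by at most $\mathrm{poly}(n)\,\omega$ on $\mathcal F$, so

$$e(x^0)\le\mathrm{poly}(n)(\omega+4^{-n}).$$

Let $k_1$ be the first index with $|\psi(x^{k_1})-t|>1/4$. Before $k_1$ we have $\rho(x^k)\ge1/4$, so it suffices to bound a finite $k_1$ from below.

For $k<k_1$, consider the arc flows

$$Z^p=H_px^\star_{(p)}+(\psi(x^k)-\psi^\star)V^p.$$

They vanish on arcs that are not tight for $p$. By Propositions 4(ii) and 5(i), applied to $x^\star$ and $\bar x$, each entry of $Z^p$ is within $\mathrm{poly}(n)\sqrt\omega$ of the corresponding entry of $H_p\bar x_{(p)}+\psi(x^k)V^p$. On tight arcs the latter is at least $1/(4n)$, by (6) and $|\psi(x^k)|\le3/4$. Thus $Z^p\ge0$ for small $\omega$.

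The same propositions, applied to $x^k$ and $x^\star$, give

$$\|H_px^k_{(p)}-Z^p\|_\infty\le\mathrm{poly}(n)\sqrt{e(x^k)}.$$

Applying Proposition 3 to each pair and using (6), we obtain $x'\in\mathcal F$ with

$$\rho(x^k,x')\le\mathrm{poly}(n)\sqrt{e(x^k)},\qquad f(x')\le F(Z^1+Z^2+Z^3)\le f^\star+\varepsilon'/2,$$

where $\varepsilon'=\mathrm{poly}(n)\,2^{-n}$. Proposition 2 now yields

$$e(x^{k+T})\le\big(1-1/\mathrm{poly}(n)\big)\,e(x^k)\qquad\text{if }k<k_1\text{ and }e(x^k)\ge\varepsilon'.$$

Sum the estimate of Proposition 5(ii) over $k<k_1$. The iterations with $e(x^k)\ge\varepsilon'$ are bounded by a geometric series. The remaining iterations have total decrease at most $\varepsilon'$. Hence

$$\tfrac14-\omega\le\mathrm{poly}(n)\Big(\sqrt{e(x^0)}+\sqrt{k_1\varepsilon'}+k_1\varepsilon'\Big).$$

For a sufficiently small $\omega=1/\mathrm{poly}(n)$, the left side is at least $1/8$ and the first term on the right contributes at most $1/16$. It follows that $k_1\ge2^n/\mathrm{poly}(n)$. □

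### 4.4 Classification of demand patterns

A *demand pattern* is a finite set of ordered pairs of distinct terminals. A network has this pattern if these are exactly its OD pairs.

**Theorem 5.** *Fix a demand pattern, the parameters $\alpha,\beta,\gamma,\delta$, and one of IDA-OD, IDA-O, PG, EDA-OD and EDA-O, run in cyclic order with purging. The following are equivalent:*

(i) *on all networks with this pattern and costs (2), and from all starting points, the number of iterations needed to reach $\rho(x^k)\le\eta$ is bounded by a polynomial in $m$, $L$, $1/\mu$, $1/\eta$ and $e(x^0)$;*

(ii) $\tau\le2$.

*Proof.* Theorem 2 shows that (ii) implies (i). Suppose that $\tau\ge3$, and select three pairs with distinct origins and distinct destinations.

Take the network of Section 4.1 with $\omega=0$, and add the terminals of the pattern as new nodes. For the $p$-th selected pair, add a *connector* arc from its origin to $Rw_p$, and another from $-Rw_p$ to its destination. Give this pair the demand $d_p$. Give every other pair a direct arc and a positive demand, with these demands summing to at most 1.

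Let $\Phi=\mathrm{poly}(n)$ bound the cost of every path in the original network, for arc flows up to 141. Choose BPR costs with large constant capacities, so that connectors always cost between $10\Phi$ and $11\Phi$, and direct arcs between $15\Phi$ and $16\Phi$.

A selected pair pays at most $23\Phi$ on a path that uses its two connectors and no other new arc. It pays at least $30\Phi$ on any other path. An unselected pair pays at most $16\Phi$ on its direct arc, and at least $20\Phi$ otherwise. The expensive paths are therefore never shortest, and no exact step or equilibrium uses them.

Start from $x[1]$, with the unselected pairs on their direct arcs. The new arcs then carry constant flow. On the selected pairs, the algorithm performs an admissible run on the original network, possibly with idle iterations. By Theorem 3(ii), reaching $\eta=1/3$ takes at least $4^n/\mathrm{poly}(n)$ iterations, while all the quantities listed in (i) are at most $\mathrm{poly}(n)$. □

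## 5 Conclusion

We have determined for which demand patterns projected gradient decomposition, with redundant paths discarded, approximates equilibrium path flows in polynomially many iterations under BPR costs. When two lines of the OD matrix contain the demand, accurate arc flows imply accurate path flows. With three OD pairs this fails even on planar networks. A small objective error then says little about who uses a link, and no descent method that holds one pair fixed at each step can correct the error quickly.

The results have three limits. The polynomial bounds require uniformly increasing costs and a polynomial bound on the number of stored paths. The lower bounds use starting points of small objective error, such as warm starts, and we have not proved them for the all-or-nothing initialization of [5]. Finally, they do not cover general methods that move all origins together. The circulations $V^p$ show the kind of joint move that a faster method would have to make.

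## A Estimates for a single iteration

*Proof of Proposition 1.* Purging changes neither $y^{k+1}$ nor $\nabla f(x^{k+1})$, so we may ignore it.

**(i)** For $p\in J_k$, the projection in Step 2 is onto a convex set containing $x^k_{(p)}$. Hence

$$-\nabla_{(p)}f(x^k)^Tu^k_{(p)}\ge\|u^k_{(p)}\|^2,$$

and so $\zeta_k\ge\|u^k\|^2$. Moreover,

$$\|Hu^k\|^2\le\|Hu^k\|_1\|Hu^k\|_\infty\le\nu\|u^k\|_1^2\le\nu S\|u^k\|^2.$$

For $0\le\lambda\le1$ it follows that

$$f(x^k+\lambda u^k)\le f(x^k)-\lambda\zeta_k+\tfrac12L\nu S\lambda^2\zeta_k.$$

Since $\gamma<1/2$, the Armijo test accepts every $\lambda\le\min\{1,1/(L\nu S)\}$. Thus $\lambda^k\ge\delta/\max\{1,L\nu S\}$, and an inexact step has $\Delta_k\ge\gamma\lambda^k\zeta_k\ge\zeta_k/K$. An exact step decreases $f$ at least as much.

**(ii)** For an inexact step, $B(y^{k+1},y^k)=\lambda^k\zeta_k-\Delta_k\le\Delta_k/\gamma$. For an exact step, optimality gives $\nabla f(x^{k+1})^T(x^k-x^{k+1})\ge0$, so $B(y^k,y^{k+1})\le\Delta_k$.

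**(iii)** Each $s_a$ is nondecreasing and $L$-Lipschitz. Therefore

$$\int_t^{t'}(s_a(\xi)-s_a(t))\,d\xi\ge\frac{(s_a(t')-s_a(t))^2}{2L}\qquad\forall t,t'\in[0,D].$$

With (ii), this gives $\|\nabla F(y^{k+1})-\nabla F(y^k)\|^2\le2L\Delta_k/\gamma$. A path has at most $\nu$ arcs, so its cost changes by at most $\sqrt{2L\nu\Delta_k/\gamma}\le\sqrt{2K\Delta_k}$. □

## B Proofs of Propositions 4 and 5

### Proof of Proposition 4

For an arc $a$ on a street of type $r$, put $t_a=z_a^{r+1}$, and set $\tilde z^{r+1}_a=t_a$ and $\tilde z_a^{r+2}=-t_a$. Let all other entries of $\tilde z^1,\tilde z^2,\tilde z^3$ be zero. On each arc, $|z^p_a-\tilde z^p_a|$ is at most the contribution of that arc to $E$. Hence

$$\|z^p-\tilde z^p\|_1\le E. \tag{7}$$

For a node $v$, let $\chi_r(v)$ be the value of $t_a$ on the street arc of type $r$ leaving $v$, minus its value on the one entering $v$. Missing arcs count as zero. The net outflow of $\tilde z^p$ at $v$ is $\chi_{p-1}(v)-\chi_{p+1}(v)$. Since $z^p$ is a circulation, (7) gives

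$$|\chi_r(v)-\chi_{r'}(v)|\le E,\qquad\sum_v\max_{r,r'}|\chi_r(v)-\chi_{r'}(v)|\le6E. \tag{8}$$

If $v_0$ is the bottom of $Q_0$, then $\chi_1(v_0)=t_{a_0}=t$.

**(i)** If $z^p=0$, then $\|\tilde z^p\|_1\le E$ by (7). Thus $|\chi_r(v_0)|\le E$ for $r\ne p$, and (8) gives $|t|\le2E$.

**(ii)** Put $\chi(v)=\chi_1(v)$ at junctions, and $\chi(v)=0$ at the other nodes. At a node that is not a junction, some $\chi_r(v)$ vanishes. So (8) implies $\sum_v|\chi_r(v)-\chi(v)|\le6E$ for each $r$.

Write $\approx$ for equality up to an absolute constant times $E$. Summing $\chi_r$ along a street of type $r$ gives two facts:

- the sum of $\chi$ over the junctions of the street is $\approx0$;
- for each arc $a$ of the street, $t_a\approx$ the sum of $\chi$ over its junctions up to and including the tail of $a$.

Let $\lambda_j$ and $\lambda'_j$ be the values of $\chi$ at the bottoms of $Q_j$ and $Q_j'$. The first fact, applied to the sides of $Q_j$, gives $\chi\approx-\lambda_j$ at its middle vertices and $\chi\approx\lambda_j$ at its top. The same holds for $Q'_j$. Applied to the street (b) with $j=0$ and to the streets (a), it gives

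$$\lambda_0=t,\qquad\lambda_0'\approx-t,\qquad\lambda_{j+1}\approx\lambda_j/2,\qquad\lambda'_{j+1}\approx\lambda'_j/2.$$

Earlier errors are halved at each step, so $\chi(v)\approx tW(v)$ uniformly over all junctions. The streets (d) then give $2^{-n}t\approx0$, which is the first inequality.

A street has at most six junctions. The second fact and (7) therefore give $z^p_a\approx tV^p_a$ on streets. On access roads, $z_a^p\approx0$ by (7), and $|tV^p_a|\le2^{-n}|t|\approx0$. □

### Proof of Proposition 5

We have $|\xi^\alpha-1|\ge|\xi-1|$ for $\xi\ge0$. For $t\ge0$ and $t'\ge\bar y_a/4$, it follows that

$$|s_a(t)-s_a(t')|\ge4^{1-\alpha}\phi_a\beta\,|t-t'|/\bar y_a.$$

Integrating, we obtain

$$B(y,y')\ge\|y-y'\|^2/\mathrm{poly}(n)\qquad\text{if }y\ge0\text{ and }y'\ge\bar y/4. \tag{9}$$

**(i)** Suppose first that an equilibrium $x^\star$ has two properties:

- $Hx^\star\ge\bar y/2$;
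- at $x^\star$, every non-tight path costs at least $1/\mathrm{poly}(n)$ more than a shortest path of its pair.

Then $x^\star$ uses only tight paths. Let $N(x)$ be the total flow of $x$ on non-tight paths. By (9),

$$e(x)=\nabla f(x^\star)^T(x-x^\star)+B(Hx,Hx^\star)\ge\frac{N(x)+\|Hx-Hx^\star\|^2}{\mathrm{poly}(n)}.$$

This gives the bound on $N(x)$. It also gives the bound on $E(x,x^\star)$, because $E(x,x^\star)\le\|Hx-Hx^\star\|_1+\nu N(x)$ and $e(x)\le\mathrm{poly}(n)$.

For $\omega=0$, the equilibrium $\bar x$ has both properties. For general $\omega$, the objective differs from the unperturbed one by at most $\mathrm{poly}(n)\,\omega$ on $\mathcal F$. Every equilibrium $x^\star$ thus has unperturbed objective error at most $\mathrm{poly}(n)\,\omega$. The unperturbed case gives $E(x^\star,\bar x)\le\mathrm{poly}(n)\sqrt\omega$.

The arc flows and arc costs at $x^\star$ are therefore within $\mathrm{poly}(n)\sqrt\omega$ of $\bar y_a$ and $(1+\beta)\ell_a$, respectively. So $x^\star$ has both properties once $\omega_0=1/\mathrm{poly}(n)$ is small enough.

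**(ii)** Purging does not change $\psi$. For an inexact step, Proposition 1(i) gives

$$|\psi(x^{k+1})-\psi(x^k)|\le\|u^k\|_1\le\sqrt{SK\Delta_k}.$$

An exact step leaves one pair unchanged, so by Proposition 4(i) it changes $\psi$ by at most $2E(x^k,x^{k+1})$. For small $\omega_0$, part (i) shows that $y^k,y^{k+1}\ge\bar y/4$. Then (9) and Proposition 1(ii) give

$$\|y^{k+1}-y^k\|_1\le\mathrm{poly}(n)\sqrt{\Delta_k}.$$

The rest of $E(x^k,x^{k+1})$ is at most $\nu\big(N(x^k)+N(x^{k+1})\big)\le\mathrm{poly}(n)\,e(x^k)$. □

## References

[1] A. Alpers, P. Gritzmann, and L. Thorens. Stability and instability in discrete tomography. In *Digital and Image Geometry*, LNCS 2243, pages 175–186. Springer, 2001.

[2] H. Bar-Gera. Origin-based algorithm for the traffic assignment problem. *Transportation Science*, 36(4):398–417, 2002.

[3] A. Beck and L. Tetruashvili. On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, 23(4):2037–2060, 2013.

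[4] D. P. Bertsekas and E. M. Gafni. Projection methods for variational inequalities with application to the traffic assignment problem. *Mathematical Programming Study*, 17:139–159, 1982.

[5] A. Cassioli, D. Di Lorenzo, and M. Sciandrone. Decomposition methods based on projected gradient for network equilibrium problems. Preprint, Optimization Online, 2011.

[6] J. A. De Loera and S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization*, 17(3):806–821, 2006.

[7] R. B. Dial. A path-based user-equilibrium traffic assignment algorithm that obviates path storage and enumeration. *Transportation Research Part B*, 40(10):917–936, 2006.

[8] M. Ding, R. Kyng, and P. Zhang. Two-commodity flow is equivalent to linear programming under nearly-linear time reductions. In *Proceedings of ICALP*, 2022.

[9] M. Florian, I. Constantin, and D. Florian. A new look at projected gradient method for equilibrium assignment. *Transportation Research Record*, 2090:10–16, 2009.

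[10] D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. *SIAM Journal on Optimization*, 26(3):1493–1528, 2016.

[11] D. Garber and O. Meshi. Linear-memory and decomposition-invariant linearly convergent conditional gradient algorithm for structured polytopes. In *Advances in Neural Information Processing Systems 29*, 2016.

[12] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4):263–265, 1952.

[13] A. Itai. Two-commodity flow. *Journal of the ACM*, 25(4):596–611, 1978.

[14] R. Jayakrishnan, W. K. Tsai, J. N. Prashker, and S. Rajadhyaksha. A faster path-based algorithm for traffic assignment. *Transportation Research Record*, 1443:75–83, 1994.

[15] A. Knutson and T. Tao. The honeycomb model of $GL_n(\mathbb C)$ tensor products I: Proof of the saturation conjecture. *Journal of the American Mathematical Society*, 12(4):1055–1090, 1999.

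[16] Z.-Q. Luo and P. Tseng. On the convergence of the coordinate descent method for convex differentiable minimization. *Journal of Optimization Theory and Applications*, 72:7–35, 1992.

[17] Z.-Q. Luo and P. Tseng. On the rate of convergence of a distributed asynchronous routing algorithm. *IEEE Transactions on Automatic Control*, 39(5):1123–1129, 1994.

[18] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[19] W. K. Tsai, J. K. Antonio, and G. M. Huang. Complexity of gradient projection method for optimal routing in data networks. *IEEE/ACM Transactions on Networking*, 7(6):897–905, 1999.
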